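# Sharp Lower Bounds for a Self-Adaptive Viscosity Procedure for Pseudomonotone Variational Inequalities with Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Pitea proposed a self-adaptive viscosity procedure for pseudomonotone variational inequalities and fixed point problems, without a rate of convergence. We determine how fast its variational inequality version can be. For the Halpern form with any nonincreasing weights $\lambda_n$, we find the exact order of the worst-case best residual after $N$ steps on normalized Lipschitz problems. This order is never smaller than $N^{-1/4}$, and it is attained on monotone linear complementarity problems in three variables. For arbitrary admissible weights, we prove that $\sum_{n\le N}\|x_n-q\|^3\ge c\sum_{n\le N}\lambda_n$ for large $N$, whenever the operator does not vanish at the limit $q$ and the viscosity term is nondegenerate there. Under a local error bound the reverse estimate also holds. The cubic lower bound extends to a general class of cutting-plane steps for strongly pseudomonotone operators.

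*2020 Mathematics Subject Classification.* 47J20; 47J25; 65K15.

*Keywords.* Pseudomonotone variational inequality, Viscosity method, Lower bound, Projection.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $\varphi:C\to H$ is a pseudomonotone Lipschitz operator. We study the problem of finding $q\in C$ with

$$\langle\varphi(q),u-q\rangle\ge0,\quad\forall u\in C. \tag{1}$$

Its solution set is written $Sol(C,\varphi)$. The accuracy of $x\in C$ is measured by the residual $res(x)=\|x-proj_C[x-\varphi(x)]\|$.

The extragradient method [11] reaches a residual $O(N^{-1/2})$ within $N$ steps. For monotone operators, adding the anchor of Halpern [6] improves this to $O(N^{-1})$, see [3, 18]. Another family of methods first moves towards a separating hyperplane and then projects onto $C$. It includes the method of Iusem and Svaiter [8] and the strongly convergent double projection method of [9]. Related search directions appear in [13, 16].

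The procedure of Yin and Pitea [17] belongs to this second family. After a line search has produced $u_n=proj_C[x_n-\rho_n\varphi(x_n)]$, it computes

$$y_n=proj_C\Big[x_n-\varsigma(1-\varpi)\frac{\|x_n-u_n\|^2}{\|d_n\|^2}\,d_n\Big],\qquad d_n=x_n-u_n+\rho_n\varphi(u_n). \tag{2}$$

This is followed by a fixed point step for an operator $T$ and a viscosity step of Marino–Xu type [12] with weight $\lambda_n$. The main theorem of [17] asserts strong convergence. We ask what rate can be added to that assertion. We take $T=I$, since a lower bound for this case also limits the general theorem.

The closest earlier results are the following. Solodov and Svaiter [15] observed that hyperplane steps can be very short near the boundary of $C$. For a related method without an anchor, He [7] bounded the distance to the solutions by $O(n^{-1/2})$ under an error bound. Exact rates for alternating projections between tangent sets in the plane are given in [2], and upper bounds for Halpern iterations under Hölder error bounds in [1]. Slow rotations are the standard hard examples for stationary methods [5]. These results leave open whether the weights $\lambda_n$ can accelerate (2), as they accelerate the extragradient step. We know of no earlier lower bound for anchored methods with steps of this kind.

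Our purpose is to prove two such bounds, together with matching upper bounds.

The first concerns the worst case. For the Halpern form of the procedure and every nonincreasing $\{\lambda_n\}$, Theorem 3.3 shows that

$$\sup\ \min_{0\le n\le N}res(x_n)\ \asymp\ \min_{0\le m<N}\Big(\lambda_m+\frac1{N-m}\Big)^{1/4},$$

where the supremum runs over normalized problems. With such weights, the number of iterations needed to guarantee a residual $\epsilon$ is therefore at least of order $\epsilon^{-4}$. In the hard problem, which depends on $N$, the denominator $\|d_n\|^2$ varies along a slow rotation. The iterates linger on the side that faces the anchor, so the anchor sustains the rotation instead of damping it.

The second bound concerns individual problems. Suppose that $x_n\to q$, that $\varphi(q)\ne0$, and that the viscosity term is nondegenerate at $q$. For all admissible weights, Theorem 3.6 gives the lower half of

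$$\sum_{n\le N}\|x_n-q\|^3\ \asymp\ \sum_{n\le N}\lambda_n,$$

and it gives the upper half under a local error bound. Hence no such problem is solved at a rate $O(n^{-\gamma})$ with $\gamma>1/3$, even if $\varphi$ is strongly monotone. For strongly pseudomonotone operators, Corollary 3.9 shows that this barrier remains when (2) is replaced by a step built from any number of cutting planes and followed by a projection onto $C$.

## 2. Preliminaries

An operator $\varphi$ is pseudomonotone on $C$ if

$$\langle\varphi(x),y-x\rangle\ge0\ \Rightarrow\ \langle\varphi(y),y-x\rangle\ge0,\quad\forall x,y\in C.$$

It is strongly pseudomonotone if the conclusion can be strengthened to $\langle\varphi(y),y-x\rangle\ge m\|y-x\|^2$ for a fixed $m>0$. We write $a_N\asymp b_N$ if the ratio $a_N/b_N$ lies between two positive constants for all large $N$.

For $z\in H$, $y=proj_C[z]$ and $p\in C$, we have

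$$\langle z-y,p-y\rangle\le0,\qquad \|y-p\|^2\le\|z-p\|^2-\|z-y\|^2. \tag{3}$$

We also use the elementary inequality

$$\|a\|\,\|b\|-\langle a,b\rangle\le\tfrac12\|a-b\|^2,\quad\forall a,b\in H. \tag{4}$$

**Lemma 2.1 ([4]).** *If $x\in C$, $v\in H$ and $0<\rho\le1$, then $\|x-proj_C[x-\rho v]\|\ge\rho\,\|x-proj_C[x-v]\|$.*

The next lemma limits how far a projection can move a point against a tangent direction.

**Lemma 2.2.** *Let $0\in C$, and let $w$ be a unit vector with $\operatorname{dist}(sw,C)\le K_0s^2$ for all $s\ge0$. For $\beta>0$, set $\Phi(x)=\langle x,w\rangle-\beta\|x\|$. Then, for $z\in H$ and $y=proj_C[z]$,*

$$\Phi(y)\ge\Phi(z)-\frac{K_0}{\beta}\|z-y\|\,\|y\|.$$

*Proof.* Applying (3) with $p=proj_C[sw]$, we obtain

$$\langle z-y,sw-y\rangle\le K_0s^2\|z-y\|,\quad\forall s>0.$$

If $y=0$, divide by $s$ and let $s\to0$. This gives $\langle z,w\rangle\le0$, so $\Phi(z)\le0=\Phi(y)$. If $y\ne0$, take $s=\|y\|/\beta$. Then $sw-y=s\nabla\Phi(y)$, and the concavity of $\Phi$ yields

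$$\Phi(z)-\Phi(y)\le\langle\nabla\Phi(y),z-y\rangle\le K_0s\|z-y\|.\qquad\square$$

## 3. Main results

Let $\varphi$ be pseudomonotone and $L$-Lipschitz on $C$, with $Sol(C,\varphi)\neq\emptyset$. Let $\psi:C\to H$ be a $\theta$-contraction, and let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\mu\|x\|^2$ on $H$. The parameters are restricted as in [17]:

(C1): $\nu,\kappa,\varpi\in(0,1)$ and $\varsigma\in(0,2)$;

(C2): $\sigma>0$ and $\sigma\theta<\mu\le1$;

(C3): $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\Lambda_N:=\sum_{n=0}^N\lambda_n\to\infty$.

The following procedure is [17, Algorithm 3.5], which is the case $T=I$ of [17, Algorithm 3.1].

**Algorithm 3.1.** *Take $x_0\in C$. For $n=0,1,\dots$, perform the following steps.*

*Step 1. Let $\rho_n$ be the largest of $\nu,\nu\kappa,\nu\kappa^2,\dots$ for which $u_n=proj_C[x_n-\rho_n\varphi(x_n)]$ satisfies*

$$\rho_n\|\varphi(u_n)-\varphi(x_n)\|\le\varpi\|u_n-x_n\|. \tag{5}$$

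*Step 2. Put $r_n=x_n-u_n$, $d_n=r_n+\rho_n\varphi(u_n)$ and $\alpha_n=\varsigma(1-\varpi)\|r_n\|^2/\|d_n\|^2$, with $\alpha_n=0$ if $r_n=0$. Set*

$$z_n=x_n-\alpha_nd_n,\qquad y_n=proj_C[z_n].$$

*Step 3. Set*

$$x_{n+1}=proj_C[y_n+\lambda_nb_n],\qquad b_n=\sigma\psi(x_n)-Ay_n. \tag{6}$$

The *Halpern form* is the choice $A=I$ and $\sigma\psi\equiv x_0$. In that case $x_{n+1}=\lambda_nx_0+(1-\lambda_n)y_n$.

We first collect the basic estimates. Part (iii) is contained in [17, (10)–(16)].

**Lemma 3.2.** *Let $q\in Sol(C,\varphi)$ and $\rho_*=\min\{\nu,\kappa\varpi/L\}$. Then:*

*(i) $\rho_n\ge\rho_*$ and $\|r_n\|\ge\rho_*\,res(x_n)$;*

*(ii) $\|d_n\|\ge(2-\varpi)\|r_n\|$ and $\|y_n-x_n\|\le\|z_n-x_n\|\le\|r_n\|$;*

*(iii) with the last term read as zero when $r_n=0$,*

$$\|y_n-q\|^2\le\|z_n-q\|^2\le\|x_n-q\|^2-\varsigma(2-\varsigma)(1-\varpi)^2\frac{\|r_n\|^4}{\|d_n\|^2}. \tag{7}$$

*Proof.* Every trial step not exceeding $\varpi/L$ satisfies (5). Together with Lemma 2.1, this proves (i).

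By (3), $\rho_n\langle\varphi(x_n),r_n\rangle\ge\|r_n\|^2$. Hence (5) gives $\langle d_n,r_n\rangle\ge(2-\varpi)\|r_n\|^2$. Since $\varsigma(1-\varpi)\le2-\varpi$, assertion (ii) follows.

The numbers $\langle r_n-\rho_n\varphi(x_n),u_n-q\rangle$, $\langle\varphi(x_n),x_n-q\rangle$ and $\langle\varphi(u_n),u_n-q\rangle$ are nonnegative, by (3) and pseudomonotonicity. Therefore

$$\langle d_n,x_n-q\rangle\ge\|r_n\|^2-\rho_n\langle\varphi(x_n)-\varphi(u_n),r_n\rangle\ge(1-\varpi)\|r_n\|^2.$$

Expanding $\|x_n-q-\alpha_nd_n\|^2$ proves (iii). $\square$

Call a problem $(H,C,\varphi,x_0)$ *normalized* if $\varphi$ is pseudomonotone and $1$-Lipschitz on $C$ and some solution $q$ satisfies $\|x_0-q\|\le1$ and $\|\varphi(q)\|\le1$. For the Halpern form, define

$$W_N=\sup_{\text{normalized problems}}\ \min_{0\le n\le N}res(x_n),\qquad E_N=\min_{0\le m<N}\Big(\lambda_m+\frac1{N-m}\Big).$$

Note that $1/N\le E_N\le2$.

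**Theorem 3.3.** *There are constants $c_1,c_2>0$, depending only on the parameters in (C1), such that for every nonincreasing sequence $\{\lambda_n\}\subset(0,1)$ and every $N\ge1$,*

$$c_1E_N^{1/4}\le W_N\le c_2E_N^{1/4}.$$

*The lower bound is attained by an affine operator with skew-symmetric linear part on a translated orthant of $\mathbb R^3$. In particular, $W_N\ge c_1N^{-1/4}$. If $\lambda_n=(n+2)^{-p}$ with $0<p\le1$, then $W_N\asymp N^{-p/4}$.*

*Proof.* We begin with the upper bound. For a normalized problem, (7) and induction give $\|x_n-q\|\le1$. Hence $\|\varphi(x_n)\|\le2$, $\|r_n\|\le2$, $\|\varphi(u_n)\|\le4$ and $\|d_n\|\le6$. By Lemma 3.2, there is $c>0$, depending only on (C1), such that

$$\|x_{n+1}-q\|^2\le\lambda_n+\|y_n-q\|^2\le\lambda_n+\|x_n-q\|^2-c\,res(x_n)^4.$$

Summing over $m\le n<N$, we get

$$c(N-m)\min_{0\le n\le N}res(x_n)^4\le1+(N-m)\lambda_m.$$

This proves the upper bound. We prove the lower bound in four steps.

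*Step 1. The problem.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put $\ell=\varpi/2$, let $0<\varepsilon\le\ell$ and $M\ge8$, and define

$$Q=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge-1,\ \operatorname{Im}\zeta\le1\},\qquad C=Q\times[0,\infty),$$

$$\varphi(\zeta,t)=\big(-i\varepsilon\zeta-\ell t,\ \ell(1+\operatorname{Re}\zeta)\big),\qquad x_0=(a,0),\quad a=M+i.$$

Set

$$\delta=\nu\varepsilon,\qquad \eta=\frac{2\varsigma(1-\varpi)}{(\nu\ell)^2}\,\delta^3.$$

In this proof, $K$ and the constants in $O(\cdot)$ depend only on (C1). We shall first fix $M$ large and then take $\delta$ small.

The linear part of $\varphi$ is skew-symmetric and has norm at most $\varepsilon+\ell\le\varpi$. Thus $\varphi$ is monotone on $\mathbb R^3$, and $\rho_n=\nu$ for all $n$. Since $\varphi(0)=(0,\ell)$, the origin solves (1).

The last coordinate of $\varphi$ is nonnegative on $C$. By induction, $x_n$, $u_n$ and $y_n$ have last coordinate zero. We write $x_n=(\zeta_n,0)$ and regard $u_n,y_n$ as complex numbers. Then

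$$u_n=proj_Q[(1+i\delta)\zeta_n],\qquad d_n=\big(\zeta_n-u_n-i\delta u_n,\ \nu\ell(1+\operatorname{Re}u_n)\big). \tag{8}$$

Lemma 3.2 gives

$$|y_n|\le|\zeta_n|\le|a|,\qquad |y_n-\zeta_n|\le\delta|a|. \tag{9}$$

Next, let $x=(\zeta,0)\in C$ with $\zeta\ne0$, and put $u=proj_Q[(1+i\varepsilon)\zeta]$. Then $res(x)=|\zeta-u|$ and $|u|\le2|\zeta|$. Using (3) with $p=i\zeta/|\zeta|\in Q$, we find

$$\varepsilon|\zeta|=\varepsilon\langle i\zeta,p\rangle\le\varepsilon\langle i\zeta,u-\zeta\rangle+|\zeta-u|\,|p-u|\le(1+3|\zeta|)\,res(x).$$

Consequently,

$$|\zeta_n|\ge\tfrac14\ \Longrightarrow\ res(x_n)\ge\varepsilon/7. \tag{10}$$

We shall show that $|\zeta_n|\ge1/4$ for all $n\le N$ when $\delta$ is a small multiple of $E_N^{1/4}$.

*Step 2. The iterates stay on an edge until the weights are small.* Suppose that $\zeta_n=s+i$ with $M/2\le s\le M$. By (8), $u_n=s-\delta+i$ and

$$d_n=\big(2\delta-i\delta(s-\delta),\ \nu\ell(1+s-\delta)\big).$$

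It follows that

$$y_n=s-2\alpha_n\delta+i,\qquad 0\le s-\operatorname{Re}y_n\le\frac{\eta}{s^2}\le\frac{4\eta}{M^2}. \tag{11}$$

Thus $\operatorname{Im}\zeta_{n+1}=1$ and $\operatorname{Re}\zeta_{n+1}\le M$.

If $\operatorname{Re}\zeta_n\ge M/2$ for all $n$, there is nothing more to show. Otherwise, let $n_0$ be the first index with $\operatorname{Re}\zeta_{n_0+1}<M/2$. Then $\operatorname{Re}y_{n_0}<M/2$, and (11) gives

$$\frac M2>\operatorname{Re}y_{n_0}+\lambda_{n_0}(M-\operatorname{Re}y_{n_0})\ge\frac M2-\frac{4\eta}{M^2}+\lambda_{n_0}\frac M2.$$

Since the weights do not increase,

$$\lambda_n\le\frac{8\eta}{M^3},\quad\forall n\ge n_0. \tag{12}$$

Moreover, $|\zeta_n|\ge1$ for $n\le n_0+1$. By (9) and (12), if $\delta$ is small in terms of $M$, then

$$|\zeta_{n+1}-\zeta_n|\le(\delta+2\lambda_n)|a|\le\tfrac1{20},\quad\forall n\ge n_0. \tag{13}$$

*Step 3. On average, the anchor pushes the iterates away from the solution.* Let $n\ge n_0$ and $1/4\le|\zeta_n|\le1/2$. For small $\delta$, the projections onto $Q$ are inactive. By (8), $u_n=(1+i\delta)\zeta_n$ and $y_n=\zeta_n+\alpha_n(2i\delta-\delta^2)\zeta_n$, where

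$$2\delta\alpha_n=\eta\,\omega(\zeta_n)+O(\delta^4),\qquad\omega(\zeta)=\frac{|\zeta|^2}{(1+\operatorname{Re}\zeta)^2}.$$

Note that $\omega(\zeta_n)\ge1/36$. In view of (12),

$$\zeta_{n+1}-\zeta_n=i\eta\,\omega(\zeta_n)\zeta_n+\lambda_n(a-\zeta_n)+O(\delta^4). \tag{14}$$

The right side of (14) is $O(\delta^3)$. Hence

$$\tfrac12|\zeta_{n+1}|^2-\tfrac12|\zeta_n|^2=\lambda_n\langle a-\zeta_n,\zeta_n\rangle+O(\delta^4). \tag{15}$$

We remove the oscillating part of (15) by a corrector, as in the classical method of averaging [14]. Define

$$S(\zeta)=\frac{\langle a-\zeta,\zeta\rangle}{\omega(\zeta)}=\frac{(M\operatorname{Re}\zeta+\operatorname{Im}\zeta-|\zeta|^2)(1+\operatorname{Re}\zeta)^2}{|\zeta|^2}.$$

On the circle $|\zeta|=R$, the means of $\operatorname{Re}\zeta\,(1+\operatorname{Re}\zeta)^2$, $\operatorname{Im}\zeta\,(1+\operatorname{Re}\zeta)^2$ and $(1+\operatorname{Re}\zeta)^2$ are $R^2$, $0$ and $1+R^2/2$. So the mean of $S$ on this circle is

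$$\bar S(R)=M-1-R^2/2.$$

On the annulus $1/8\le R\le3/4$, put

$$P(Re^{i\vartheta})=P_0+\int_0^\vartheta\big(S(Re^{i\tau})-\bar S(R)\big)\,d\tau,$$

where $P_0=O(M)$ is chosen so that $P\ge0$. The integral is $2\pi$-periodic in $\vartheta$, so $P$ is smooth. The function $P$ and its first two derivatives are $O(M)$, and $\langle\nabla P(\zeta),i\zeta\rangle=S(\zeta)-\bar S(|\zeta|)$. Taylor's formula and (14) give

$$P(\zeta_{n+1})-P(\zeta_n)=\eta\,\omega(\zeta_n)\big(S(\zeta_n)-\bar S(|\zeta_n|)\big)+O(M^2\lambda_n+M\delta^4).$$

Multiplying by $\lambda_n/\eta$ and using (12), we obtain

$$\frac{\lambda_n}{\eta}\big(P(\zeta_{n+1})-P(\zeta_n)\big)=\lambda_n\langle a-\zeta_n,\zeta_n\rangle-\lambda_n\omega(\zeta_n)\bar S(|\zeta_n|)+O\Big(\frac{\lambda_n}M+\delta^4\Big). \tag{16}$$

For $k\ge n_0$ with $\zeta_k$ in the domain of $P$, define

$$V_k=\tfrac12|\zeta_k|^2-\frac{\lambda_k}{\eta}P(\zeta_k).$$

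Subtract (16) from (15). Since $P\ge0$ and $\lambda_{n+1}\le\lambda_n$, we get

$$V_{n+1}-V_n\ge\lambda_n\Big(\frac{M-2}{36}-\frac KM\Big)-K\delta^4.$$

By (12), we also have $\lambda_kP(\zeta_k)/\eta=O(M^{-2})$. Now fix $M$, depending only on (C1), so large that

$$V_{n+1}-V_n\ge\lambda_n-K\delta^4,\qquad 0\le\tfrac12|\zeta_k|^2-V_k\le\tfrac1{100}. \tag{17}$$

*Step 4. Conclusion.* Take $\delta=c_0E_N^{1/4}$. Since $E_N\le2$, we can choose $c_0>0$, depending only on (C1), so that all the preceding smallness requirements hold and $K\delta^4\le E_N/50$.

Suppose that $n_2\le N$ is the first index with $|\zeta_{n_2}|<1/4$. Let $n_1-1$ be the last index before $n_2$ with $|\zeta_{n_1-1}|>1/2$. Then $n_1-1>n_0$, and (13) gives $|\zeta_{n_1}|\ge9/20$ and $|\zeta_{n_2}|\ge1/5$. Step 3 applies for $n_1\le n<n_2$. Hence (17) yields

$$\sum_{n=n_1}^{n_2-1}(\lambda_n-K\delta^4)\le V_{n_2}-V_{n_1}\le\frac1{32}-\frac{81}{800}+\frac1{100}<-\frac1{20}. \tag{18}$$

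In particular, there is a first index $m<N$ with $\lambda_m<K\delta^4$. By the definition of $E_N$,

$$\frac1{N-m}\ge E_N-\lambda_m\ge49K\delta^4.$$

The sum in (18) is therefore at least $-(N-m)K\delta^4\ge-1/49$, which is a contradiction.

By (10), $res(x_n)\ge\delta/(7\nu)$ for all $n\le N$. Finally, replace $C$ by $C/|a|$, $x_0$ by $x_0/|a|$ and $\varphi$ by $x\mapsto\varphi(|a|x)/|a|$. The new problem is normalized, and its iterates and residuals are the old ones divided by $|a|$. This proves the lower bound with $c_1=c_0/(7\nu|a|)$.

For $\lambda_n=(n+2)^{-p}$, we have $E_N\ge\lambda_{N-1}$, while $m=\lfloor N/2\rfloor$ gives $E_N=O(N^{-p})$. This proves the last assertion. $\square$

**Remark 3.4.** Theorem 3.3 also holds for the step of Iusem–Svaiter type in which $z_n$ is the projection of $x_n$ onto $\{p:\langle\varphi(u_n),p-u_n\rangle\le0\}$. For this step, $\|z_n-x_n\|\le\|r_n\|$ and

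$$\|z_n-q\|^2\le\|x_n-q\|^2-(1-\varpi)^2\|r_n\|^4/\|\varphi(u_n)\|^2.$$

In the example, the iterates slide along the same edge, and the bound in (11) and the expansion (14) hold with $\eta=\delta^3/(\nu\ell)^2$. The rest of the proof is unchanged. For either step, we do not know whether the bound $W_N\ge c_1N^{-1/4}$ remains true for weights that are not monotone.

We now turn to a fixed problem and to arbitrary weights satisfying (C3). Let $q\in Sol(C,\varphi)$ with $\varphi(q)\ne0$, and put

$$g=\frac{\varphi(q)}{\|\varphi(q)\|},\qquad b=\sigma\psi(q)-Aq,\qquad e_n=\|x_n-q\|.$$

We use the following nondegeneracy assumption.

(ND): There is a unit vector $w$ such that $\langle w,g\rangle=0$, $\langle w,b\rangle>0$ and $\operatorname{dist}(q+sw,C)=O(s^2)$ as $s\downarrow0$.

For example, suppose that a regular $C^2$ curve in $C$ passes through $q$ and does not end there. This is the case if $q$ lies in the relative interior of a face of positive dimension, or on a $C^2$ part of the boundary in dimension at least two. Both unit tangents of the curve are orthogonal to $g$, by (1). So (ND) holds for every $b$ that is not orthogonal to the curve.

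The next lemma does not use the particular form of $z_n$.

**Lemma 3.5.** *Assume (C3) and (ND). Let $x_n\in C$, $z_n\in H$ and $y_n=proj_C[z_n]$ satisfy (6), and let $x_n\to q$. Suppose that, for some $K$ and all large $n$, we have $\|z_n-q\|\le e_n$ and*

$$\|x_n-z_n\|-\langle x_n-z_n,g\rangle\le K\big(e_n^2-\|z_n-q\|^2+e_n^4\big). \tag{19}$$

*Then $\liminf_{N\to\infty}\Lambda_N^{-1}\sum_{n\le N}e_n^3>0$.*

*Proof.* Since $\|y_n-q\|\le e_n$ for large $n$, we have $b_n\to b$. Translate the points so that $q=0$, leaving the vectors $b_n$ unchanged. Because $\operatorname{dist}(sw,C)\le s$, assumption (ND) gives the hypothesis of Lemma 2.2 for some $K_0$. Take $\beta=\langle b,w\rangle/(4\|b\|)$ in that lemma, and define

$$\Psi(x)=\Phi(x)-\beta\|x\|=\langle x,w\rangle-2\beta\|x\|.$$

We first estimate the viscosity step. The projection in (6) moves its argument by at most $\lambda_n\|b_n\|$ and does not increase the norm. By Lemma 2.2, for large $n$,

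$$\Psi(x_{n+1})-\Psi(y_n)\ge\lambda_n\Big(\langle b_n,w\rangle-2\beta\|b_n\|-\frac{K_0}\beta\|b_n\|e_{n+1}\Big)\ge\frac{\langle b,w\rangle}4\lambda_n. \tag{20}$$

Next, we estimate the step from $x_n$ to $y_n$. Fix a large $n$ and omit it from the notation. The constants $K_1,K_2,\dots$ do not depend on $n$. Put

$$v=x-z,\quad t=\|v\|,\quad v'=v-tg,\quad\Delta=e^2-\|y\|^2,\quad D=\sqrt\Delta+e^2.$$

By (3), $\Delta\ge(e^2-\|z\|^2)+\|z-y\|^2$. Together with (19), this gives

$$\|z-y\|\le D,\qquad\|y\|\le\|z\|\le e\le\sqrt D,\qquad\|v'\|^2=2t\big(t-\langle v,g\rangle\big)\le2KtD^2. \tag{21}$$

Since $\langle g,y\rangle\ge0$, we have $-\langle g,z\rangle\le\|z-y\|$. Hence

$$t^2=e^2-\|z\|^2-2t\langle g,z\rangle-2\langle v',z\rangle\le D^2+2tD+2\sqrt{2K}\,t^{1/2}D^{3/2}.$$

This forces $t\le K_1D$. By (21), $\|v'\|\le K_2D^{3/2}$.

As $w\perp g$, we have $\langle v,w\rangle=\langle v',w\rangle$, and so $\Phi(z)\ge\Phi(x)-\|v'\|$. Lemma 2.2 and (21) now give

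$$\Phi(y)\ge\Phi(x)-K_3D^{3/2}.$$

Put $h=e-\|y\|\ge0$, so that $\Delta\le2eh$. By Young's inequality with exponents $4/3$ and $4$,

$$K_3D^{3/2}\le K_4\big(h^{3/4}e^{3/4}+e^3\big)\le\beta h+K_5e^3.$$

Since $\Psi(y)-\Psi(x)=\Phi(y)-\Phi(x)+\beta h$, we arrive at

$$\Psi(y_n)-\Psi(x_n)\ge-K_5e_n^3. \tag{22}$$

Add (20) and (22) and sum over $n$. The sequence $\{\Psi(x_n)\}$ is bounded and $\Lambda_N\to\infty$, so the assertion follows. $\square$

**Theorem 3.6.** *Assume (C1)–(C3). Suppose that the sequence $\{x_n\}$ of Algorithm 3.1 converges to $q\in Sol(C,\varphi)$ and that $\varphi(q)\ne0$.*

*(i) If $\langle b,\bar x-q\rangle>0$ for some $\bar x\in C$, then*

$$\liminf_{N\to\infty}\Lambda_N^{-1}\sum_{n\le N}\|x_n-q\|^2>0.$$

*In the Halpern form, this hypothesis holds whenever $x_0\ne q$.*

*(ii) If (ND) holds, then*

$$\liminf_{N\to\infty}\Lambda_N^{-1}\sum_{n\le N}\|x_n-q\|^3>0.$$

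*In particular, $\|x_n-q\|$ is not $O(n^{-\gamma})$ for any $\gamma>1/3$.*

*(iii) Suppose that (ND) holds and that, for some $K$, $\|x-q\|\le K\,res(x)$ for all $x\in C$ near $q$. Then*

$$\sum_{n\le N}\|x_n-q\|^3\asymp\Lambda_N.$$

*If moreover $\lambda_n=(n+2)^{-p}$ with $0<p\le1$, then $0<\limsup_{n\to\infty}n^{p/3}\|x_n-q\|<\infty$.*

*Proof.* Since $q=proj_C[q-\rho_n\varphi(q)]$, we have $\|u_n-q\|\le(1+L)e_n$. Thus $r_n=O(e_n)$ and $d_n=\rho_n\varphi(q)+O(e_n)$. As $\rho_n\ge\rho_*$, the norms $\|d_n\|$ are eventually bounded above and away from zero. Therefore

$$\alpha_n=O(e_n^2),\qquad\|y_n-x_n\|=O(e_n^2). \tag{23}$$

Applying (4) to $d_n$ and $\rho_n\varphi(q)$, we obtain $\|d_n\|-\langle d_n,g\rangle=O(e_n^2)$. Hence the left side of (19) is $O(e_n^4)$. By (7) and Lemma 3.5, assertion (ii) follows.

For (i), take $w=(\bar x-q)/\|\bar x-q\|$. Then $q+sw\in C$ for small $s\ge0$, and $\langle b,w\rangle>0$. The proof of (20) did not use $w\perp g$, so (20) holds for this $w$. The function $\Psi$ is Lipschitz, and so (23) gives $\Psi(y_n)-\Psi(x_n)=O(e_n^2)$. Summation proves the estimate. In the Halpern form $b=x_0-q$, and we may take $\bar x=x_0$.

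For (iii), the error bound and Lemma 3.2(i) show that $\|r_n\|$ is eventually at least a fixed positive multiple of $e_n$. By (7) and (6), there are $c,K'>0$ such that, for large $n$,

$$e_{n+1}\le e_n-ce_n^3+K'\lambda_n. \tag{24}$$

Summation gives $\sum_{n\le N}e_n^3=O(\Lambda_N)$. Together with (ii), this proves the first claim.

Now let $\lambda_n=(n+2)^{-p}$. Choose $t_0>0$ so that $t-ct^3$ increases on $[0,t_0]$. Take $n_0$ so large that (24) holds for $n\ge n_0$, that $e_{n_0}\le t_0$, and that $B=t_0(n_0+2)^{p/3}$ satisfies $cB^3\ge K'+B$. If $n\ge n_0$ and $e_n\le B(n+2)^{-p/3}$, then

$$e_{n+1}\le B(n+2)^{-p/3}-B(n+2)^{-p}\le B(n+3)^{-p/3}.$$

By induction, $e_n=O(n^{-p/3})$. The relation $e_n=o(n^{-p/3})$ would contradict (ii). This completes the proof. $\square$

**Remark 3.7.** The error bound in (iii) holds for every strongly pseudomonotone Lipschitz operator [10]. Under this bound, the cube root is caused by the denominator in (2) together with $\varphi(q)\ne0$, as two comparisons show.

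(i) If $\varphi(q)=0$, then $d_n=O(e_n)$. In this case (7) gives $e_{n+1}\le(1-c)e_n+K'\lambda_n$ for large $n$.

(ii) If Step 2 is replaced by the extragradient step $y_n=proj_C[x_n-\rho_n\varphi(u_n)]$, the classical estimate $\|y_n-q\|^2\le e_n^2-(1-\varpi^2)\|r_n\|^2$ gives the same recursion near $q$, whatever $\varphi(q)$ is.

For $\lambda_n=1/(n+2)$, this recursion yields $e_n=O(1/n)$, compared with the exponent $1/3$ in Theorem 3.6.

Finally, we consider more general cutting-plane steps. Each evaluation of $\varphi$ at a point $u\in C$ gives a set

$$H_u=\{p\in H:\langle\varphi(u),u-p\rangle\ge0\}$$

that contains all solutions. The next scheme may use all these cuts at once.

**Algorithm 3.8.** *Take $x_0\in C$. For $n=0,1,\dots$, perform the following steps.*

*Step 1. Choose any $z_n\in H$ such that $\|z_n-p\|\le\|x_n-p\|$ for all $p\in\bigcap_{u\in C}H_u$.*

*Step 2. Set $y_n=proj_C[z_n]$ and compute $x_{n+1}$ by (6).*

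Step 1 allows the projection of $x_n$ onto one cut found by any line search, as in [8]. It also allows the projection onto any intersection of cuts, relaxation by a factor in $[0,2]$, and finite compositions of these moves. It does not in general cover the projection onto $C\cap H_u$ used in [15].

**Corollary 3.9.** *Let $\varphi$ be strongly pseudomonotone and $L$-Lipschitz on $C$. Let $q\in Sol(C,\varphi)$ satisfy $\varphi(q)\ne0$ and (ND), and assume (C2) and (C3). Then every sequence generated by Algorithm 3.8 satisfies $\sum_n\|x_n-q\|^3=\infty$. If $x_n\to q$, then*

$$\liminf_{N\to\infty}\Lambda_N^{-1}\sum_{n\le N}\|x_n-q\|^3>0.$$

*Proof.* If $x_n\not\to q$, the series diverges. So assume $x_n\to q$. Let $m$ be the modulus of strong pseudomonotonicity, and put $s=2m/L^2$. Let $\mathcal B$ be the closed ball with centre $q-s\varphi(q)$ and radius $s\|\varphi(q)\|$. For $p\in\mathcal B$ and $u\in C$, inequality (4) gives

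$$\langle\varphi(u),u-p\rangle\ge m\|u-q\|^2-s\big(\|\varphi(u)\|\,\|\varphi(q)\|-\langle\varphi(u),\varphi(q)\rangle\big)\ge\Big(m-\frac{sL^2}2\Big)\|u-q\|^2=0.$$

Thus $\mathcal B\subset\bigcap_{u\in C}H_u$. Since $q\in\mathcal B$, we have $\|z_n-q\|\le e_n$.

Let $v=x_n-z_n$. If $v=0$, then (19) is trivial. Otherwise, the point $p=q+s\|\varphi(q)\|\big(v/\|v\|-g\big)$ belongs to $\mathcal B$, and therefore

$$0\le\|x_n-p\|^2-\|z_n-p\|^2=e_n^2-\|z_n-q\|^2-2s\|\varphi(q)\|\big(\|v\|-\langle v,g\rangle\big).$$

This proves (19), and Lemma 3.5 applies. $\square$
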